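\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}

\title{DAGs with No Walks: A Short Proof of the KKT Theorem\\ for Learning Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Gao and Yu proved that every local minimum of the absolute value formulation of NOTEARS satisfies the Karush-Kuhn-Tucker (KKT) conditions, although the usual constraint qualifications fail. This paper gives a proof of about a dozen lines that uses no graph theory. It rests on one observation: if the acyclicity function has zero derivative in a non-negative rank-one direction, then it is constant in that direction. The rest is the first-derivative test in one variable. The proof applies unchanged to $\ell_1$-penalized scores and to the matrix exponential. The same two ingredients give the converse for convex scores, for which we point out a needed normalization, and the guarantee for KKT-informed local search.
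\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG), and finding the graph with the best score on given data is NP-hard \cite{chickering}. The NOTEARS framework of Zheng et al.~\cite{zheng} treats this search as a continuous problem. Acyclicity becomes a single equation $h(A)=0$ in a non-negative adjacency matrix $A$.

Wei, Gao and Yu \cite{wei} developed the optimality theory of this framework. Their main theorem \cite[Thm.~6]{wei} concerns the choice $A=|W|$, where the parameter matrix $W$ is written as a difference of non-negative matrices. It says that the KKT conditions hold at every local minimum. The textbook criteria do not give this, since no feasible point is regular or even quasinormal \cite[Props.~4, 5]{wei}.

Their proof translates between matrices and graphs through seven auxiliary results \cite[Thm.~1 and Lemmas~1--4, 6, 9]{wei}. These relate $h$ to nilpotency by the Cayley-Hamilton theorem, relate nilpotency to acyclicity, read the entries of $\nabla h$ as directed walks, and show that certain changes of edges preserve reachability. This paper shows that the translation can be dropped altogether. Our proof does not even use the fact that $h$ detects cycles.

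In Section~\ref{sec:h}, we state the only lemma we need. It comes from the identity $EA^rE=(v^TA^ru)E$ for a rank-one matrix $E=uv^T$.

In Section~\ref{sec:kkt}, we deduce the necessity of the KKT conditions for every differentiable objective, and then their sufficiency for convex ones. In Section~\ref{sec:search}, we apply the lemma once more to obtain the guarantee for the local search algorithm of \cite{wei}.

\paragraph{More on related work}
The necessity, sufficiency and local search theorems are due to \cite{wei}, whose arXiv numbering we follow. We know of no other proof of necessity. We keep three ideas from that paper: varying one coordinate at a time, taking the multiplier large, and using continuity of $\nabla h$ for sufficiency. Our contribution is the replacement of the machinery supporting those steps.

Deng et al.~\cite{deng} give an entrywise sufficient criterion for the KKT conditions that extends to nonlinear models. Ng et al.~\cite{ng} study the failure of regularity when $A=W\circ W$. Rey et al.~\cite{rey} analyze KKT points for non-negative weights and a population least-squares score. Wu et al.~\cite{wu} deduce the vanishing of derivatives of an acyclicity function from its vanishing on coordinate subspaces. Our lemma is an implication in the opposite direction.

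\section{A property of the acyclicity function}
\label{sec:h}

For $A\in\R^{d\times d}$, let
\begin{equation}\label{eqn:h}
h(A)=\sum_{p=1}^{m}c_p\tr(A^p),\qquad c_p>0,
\end{equation}
where $d\le m\le\infty$. If $m=\infty$, we assume that $\sum_p c_pz^p$ converges for all $z$, so that \eqref{eqn:h} may be differentiated term by term. The case $m=d$ is the class of \cite{wei}, and the case $m=\infty$, $c_p=1/p!$ is the function $\tr(e^A)-d$ of \cite{zheng}.

Inequalities and absolute values are entrywise, $\circ$ is the entrywise product, and $E^{ij}=e_ie_j^T$ is a matrix unit. It is immediate from \eqref{eqn:h} that $0\le h(B)\le h(A)$ whenever $0\le B\le A$. Proofs of all numbered results are collected in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:flat}
Let $A\ge0$, and let $E=uv^T$ for vectors $u,v\ge0$. If the function $t\mapsto h(A+tE)$ has derivative zero at $t=0$, then it is constant.
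\end{lemma}

Thus a move along one coordinate that is feasible to first order is exactly feasible.

\section{Analysis of the absolute value formulation}
\label{sec:kkt}

\subsection{The smooth problem}

Given a score $F:\R^{d\times d}\to\R$, the learning problem is
\begin{equation}\label{eqn:abs}
\min_W\; F(W)\quad\text{s.t.}\quad h(|W|)\le0.
\end{equation}
Following \cite{wei}, we write $W=W^+-W^-$ with $W^\pm\ge0$. We regard $x=(W^+,W^-)$ as a vector with $2d^2$ coordinates and set
\begin{equation}\label{eqn:fg}
f(x)=F(W^+-W^-),\qquad g(x)=h(W^++W^-).
\end{equation}
The smooth form of \eqref{eqn:abs} is
\begin{equation}\label{eqn:split}
\min_x\; f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\ge0.
\end{equation}
A feasible $x$ satisfies the KKT conditions if, for some $\lambda\ge0$,
\begin{equation}\label{eqn:kkt}
\mu:=\nabla f(x)+\lambda\nabla g(x)\ge0,\qquad x\circ\mu=0.
\end{equation}
Writing $\mu=(M^+,M^-)$ gives exactly the conditions of \cite{wei}:
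\[
\pm\nabla F(W^+-W^-)+\lambda\nabla h(W^++W^-)=M^\pm\ge0,\qquad W^\pm\circ M^\pm=0.
\]

\subsection{Necessity of the KKT conditions and constraint qualification}

The one fact we need from optimization is Fermat's rule on a half-line. If a differentiable function $\varphi$ has a local minimum over $[0,\infty)$ at $s$, then
\begin{equation}\label{eqn:fermat}
\varphi'(s)\ge0,\qquad s\,\varphi'(s)=0.
\end{equation}
We apply it first to the constraint. Since $g\ge0$ on the non-negative orthant, every feasible $x$ has $g(x)=0$ and minimizes $g$ over the orthant. Rule \eqref{eqn:fermat} in each coordinate gives
\begin{equation}\label{eqn:comp}
\nabla g(x)\ge0,\qquad x\circ\nabla g(x)=0\qquad\text{for every feasible }x.
\end{equation}
Lemma~\ref{lem:flat} lets us apply the same rule to the objective in every coordinate where $\nabla g(x)$ vanishes. This yields the main theorem.

\begin{theorem}\label{thm:necessary}
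Let $f$ be any differentiable function. Every local minimum of \eqref{eqn:split} satisfies the KKT conditions \eqref{eqn:kkt}.
\end{theorem}

For $m=d$ and $f$ as in \eqref{eqn:fg}, this is \cite[Thm.~6]{wei}. An $\ell_1$ penalty adds the linear term $\tau\sum_kx_k$ to $f$, so it is covered as well.

Although the proof needs no constraint qualification, it shows which one holds. The linearized cone at a feasible $x$ consists of the vectors $\delta$ with $\langle\nabla g(x),\delta\rangle\le0$ and with $\delta_k\ge0$ wherever $x_k=0$. By \eqref{eqn:comp}, such a $\delta$ vanishes wherever $\partial_kg(x)>0$. By Lemma~\ref{lem:flat}, each summand of $\delta=\sum_k\delta_ke_k$ is then a feasible direction. The linearized cone is therefore generated by feasible directions, which implies Guignard's qualification \cite{guignard}. Programs with equilibrium constraints are known to behave similarly, with Guignard's qualification often holding where the stronger ones fail \cite{flegel}.

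\subsection{Sufficiency for convex scores}

Fix a feasible $x$. By continuity, the positive entries of $\nabla g$ at $x$ remain positive nearby. Applying \eqref{eqn:comp} at nearby points, we find that
\begin{equation}\label{eqn:near}
\text{every feasible $y$ close enough to $x$ has $y_k=0$ wherever $\partial_kg(x)>0$.}
\end{equation}
This gives a converse to Theorem~\ref{thm:necessary}.

\begin{theorem}\label{thm:sufficient}
Let $f$ be convex and differentiable, and let $x=(W^+,W^-)$ be a feasible point satisfying \eqref{eqn:kkt}. Then $x$ is a local minimum of \eqref{eqn:split}. If moreover $f$ is given by \eqref{eqn:fg} and $W^+\circ W^-=0$, then $W^+-W^-$ is a local minimum of \eqref{eqn:abs}.
\end{theorem}

The second assertion is \cite[Thm.~7]{wei}, with $W^\pm$ understood as the positive and negative parts of $W$. The normalization $W^+\circ W^-=0$ is not stated in that theorem, but it cannot be omitted. Take
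\[
d=2,\qquad F(W)=\tfrac12\|W-E^{21}\|_F^2,\qquad W^+=W^-=E^{12}.
\]
This point is feasible, $\nabla F(0)=-E^{21}$, and $\nabla h(2E^{12})=c_1I+4c_2E^{21}$. The KKT conditions hold with $\lambda=1/(4c_2)$, $M^+=\lambda c_1I$ and $M^-=\lambda c_1I+2E^{21}$. Yet $W=0$ is not a local minimum of \eqref{eqn:abs}, because $tE^{21}$ is feasible and has a smaller score for $0<t<1$.

\section{Local search}
\label{sec:search}

The KKT-informed local search of \cite{wei} maintains a set $\cZ$ of forbidden entries and a minimizer $W$ of
\begin{equation}\label{eqn:zeros}
\min_W\;F(W)\quad\text{s.t.}\quad W_{ij}=0\ \text{ for }(i,j)\in\cZ.
\end{equation}
We assume that minimizers exist and that the score is separable, meaning $F(W)=\sum_jF_j(W_{\cdot j})$. Each column of \eqref{eqn:zeros} can then be solved on its own. Let $\cP(W)=\{(i,j):(\nabla h(|W|))_{ij}>0\}$. From any initial $\cZ$, the search runs as follows.
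\begin{enumerate}
\item While $h(|W|)>0$, add to $\cZ$ one or more pairs $(i,j)\in\cP(W)$ with $W_{ij}\ne0$, and solve \eqref{eqn:zeros} again.
\item Add $\cP(W)$ to $\cZ$, and stop if $\cZ=\cP(W)$. Otherwise delete from $\cZ$ one or more pairs that lie outside $\cP(W)$ and in a common column. Solve for that column again, and repeat this step.
\end{enumerate}
We make one tie-breaking rule explicit: $W$ is kept whenever it is still optimal. This is automatic if minimizers are unique. Write $W_+=\max\{W,0\}$ and $W_-=\max\{-W,0\}$.

\begin{theorem}\label{thm:search}
The search stops after finitely many steps at a local minimum $W$ of \eqref{eqn:abs}. If $F$ is differentiable, then $(W_+,W_-)$ satisfies the KKT conditions \eqref{eqn:kkt}.
\end{theorem}

The KKT assertion is \cite[Thm.~9]{wei}, where local minimality is then deduced for convex $F$. We prove local minimality first. As a result, convexity is not needed, provided that \eqref{eqn:zeros} is solved to global optimality.

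\section{Conclusion and future work}

The necessity of the KKT conditions follows from one matrix identity and two uses of Fermat's rule. The same tools account for sufficiency and for local search.

Theorem~\ref{thm:necessary} uses only two properties of the constraint: it is non-negative on the orthant, and it is constant along any coordinate in which its derivative vanishes. These properties could serve as a design criterion for acyclicity functions that are cheaper to evaluate than \eqref{eqn:h}.

\section*{Broader Impact}

This work is theoretical and should make existing guarantees easier to check and to teach. Those guarantees concern local optimality of a score. They do not show that a learned graph is causally correct.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:h}}

\subsubsection{Proof of Lemma~\ref{lem:flat}}

The derivative at $t=0$ is
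\[
\sum_{p=1}^m p\,c_p\tr(A^{p-1}E)=\sum_{p=1}^m p\,c_p\,v^TA^{p-1}u.
\]
Its terms are non-negative, so each of them is zero. Hence $EA^rE=(v^TA^ru)E=0$ for $0\le r<m$. Now multiply out each power $(A+tE)^p$ in $h(A+tE)$. A product with two or more factors $E$ contains a block $EA^rE$ with $0\le r\le p-2$, and so it vanishes. Thus $h(A+tE)$ is affine in $t$, and its slope is zero. \qed

\subsection{Proofs for Section~\ref{sec:kkt}}

\subsubsection{Proof of Theorem~\ref{thm:necessary}}

Let $x$ be a local minimum. There are finitely many coordinates, so it suffices to check that each coordinate $k$ satisfies \eqref{eqn:kkt} for all large $\lambda$. By \eqref{eqn:comp}, $\partial_kg(x)\ge0$.

\textbf{Case $\partial_kg(x)>0$}: Here $x_k=0$ by \eqref{eqn:comp}, and $\mu_k=\partial_kf(x)+\lambda\,\partial_kg(x)\ge0$ for all large $\lambda$.

\textbf{Case $\partial_kg(x)=0$}: Changing $x_k$ adds a multiple of some $e_ie_j^T$ to $W^++W^-$. By Lemma~\ref{lem:flat}, this leaves $g$ equal to zero, so $x_k$ can range over $[0,\infty)$ without loss of feasibility. Rule \eqref{eqn:fermat} for $f$ gives $\partial_kf(x)\ge0$ and $x_k\,\partial_kf(x)=0$. These are the required conditions, since $\mu_k=\partial_kf(x)$ for every $\lambda$. \qed

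\subsubsection{Proof of Theorem~\ref{thm:sufficient}}

Let $y$ be feasible and close to $x$. Then $\langle\nabla g(x),y-x\rangle=0$ by \eqref{eqn:comp} and \eqref{eqn:near}. Convexity and \eqref{eqn:kkt} give
\[
f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle=\langle\mu,y-x\rangle=\langle\mu,y\rangle\ge0.
\]
For the second assertion, the map $V\mapsto(V_+,V_-)$ is continuous and takes feasible points of \eqref{eqn:abs} to feasible points of \eqref{eqn:split} with the same objective value. Hence $W$ is a local minimum of \eqref{eqn:abs} whenever $(W_+,W_-)$ is a local minimum of \eqref{eqn:split}. If $W^+\circ W^-=0$, then $x=(W_+,W_-)$ for $W=W^+-W^-$. \qed

\subsection{Proofs for Section~\ref{sec:search}}

\subsubsection{Proof of Theorem~\ref{thm:search}}

Write $A=|W|$, and note that $\nabla h(A)=\sum_pp\,c_p(A^{p-1})^T\ge0$.

\textbf{Step 1 ends at a feasible point.} If $h(A)>0$, then $\langle\nabla h(A),A\rangle=\sum_pp\,c_p\tr(A^p)>0$, so there is a pair to add. Each pass strictly enlarges $\cZ$, so there are finitely many passes.

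\textbf{Step 2 preserves feasibility.} A feasible $W$ vanishes on $\cP(W)$ by \eqref{eqn:comp}, so it remains a minimizer when $\cP(W)$ is added to $\cZ$. Suppose that solving again for column $j$ produces $W'$, and put $E=|W'_{\cdot j}|\,e_j^T$. Since $\cZ$ still contains $\cP(W)$, we have $\langle\nabla h(A),E\rangle=0$. Also $|W'|\le A+E$. Lemma~\ref{lem:flat} now gives
\[
h(|W'|)\le h(A+E)=h(A)=0.
\]

\textbf{Step 2 ends.} Each pass that does not stop either strictly lowers $F(W)$, or keeps $W$ and shrinks $\cZ\setminus\cP(W)$. The first can happen only finitely often, because there are finitely many problems \eqref{eqn:zeros}. The second can happen at most $d^2$ times in a row.

\textbf{The output is a local minimum.} At the end, $\cZ=\cP(W)$. Let $x=(W_+,W_-)$. By \eqref{eqn:near}, for every feasible $y=(V^+,V^-)$ close to $x$, the matrix $V^+-V^-$ vanishes on $\cZ$. Since $W$ solves \eqref{eqn:zeros}, we have $f(y)\ge f(x)$. Thus $x$ is a local minimum of \eqref{eqn:split}, and, as in the preceding proof, $W$ is a local minimum of \eqref{eqn:abs}. If $F$ is differentiable, Theorem~\ref{thm:necessary} gives the KKT conditions. \qed

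\end{document}
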